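\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\Eb}{\mathcal{E}_{\mathrm B}}
\newcommand{\phiF}{\phi^{\mathrm F}}
\newcommand{\phiM}{\phi^{\mathrm M}}

\title{Approximate Dynamic Programming\\
using a Single Fluid Basis Function:\\
Dimension-Free Guarantees for Power Management in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value functions of fluid models are widely used as basis functions in approximate
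dynamic programming. We ask what they guarantee for dynamic speed scaling in a network
with arbitrary topology, routing choices and i.i.d.\ arrivals. With $m$ servers and
quadratic power, the policy obtained from the fluid draining problem loses a factor
$\Theta(m)$ in the worst case. The loss remains unbounded when the mean arrival rate is
included in the fluid model.

One change removes the dependence on the network: the planned speed of each server is
required to be nonincreasing in time. The resulting value function does not depend on
the arrival distribution. Nevertheless, a fixed multiple of it has Bellman error at most
$7$ times the optimal average cost, at every state of every network. It defines a state
feedback policy that uses no statistics and is within a factor $7$ of optimal. A constant
factor also holds for convex power functions of bounded elasticity. When the arrival
distribution is known, a second fluid model achieves the factor $2$.
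\end{abstract}

\section{Introduction}

The dynamic programming equations for a stochastic network are rarely solvable once the
network has more than a few buffers. Approximate dynamic programming replaces their
solution by a member of a small function class, and uses the policy that is myopic with
respect to this substitute \cite{BT}. The quality of the policy then rests on the choice
of the class.

Chen, Huang, Kulkarni, Unnikrishnan, Zhu, Mehta, Meyn and Wierman \cite{Source} proposed
to build the class from value functions of fluid and diffusion models. For a single
queue with quadratic power cost, they proved that the Bellman error of the fluid value
function grows like $\sqrt x$ in the queue length $x$. This is small compared with the
cost when $x$ is large. However, it does not compare the average cost of the resulting
policy with the optimum, and it concerns dimension one. The method is intended for
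problems of high dimension. There the natural question is whether \emph{a fluid value
function gives a good policy, with a guarantee that does not deteriorate as the network
grows}.

\subsection{Main contributions}

We answer this question for the network version of the model in \cite{Source}. Let
$\eta^*$ denote the optimal average cost. For quadratic power the results are as follows.

\begin{enumerate}
\item \emph{One basis function suffices} (Theorem~\ref{t:main}). Let $H(x)$ be the least
cost of draining the state $x$, with no further arrivals, when server speeds may never
increase. Then $\frac75H$ has Bellman error at most $7\eta^*$ at every state, for every
network and every arrival distribution. Its myopic policy has average cost at most
$7\eta^*$. So does the policy that takes the first step of the optimal draining plan,
which needs no information about the arrivals.

\item \emph{The statistics improve the constant} (Theorem~\ref{t:background}). A fluid
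model with a background load, computed from the arrival distribution, has Bellman error
at most $2\eta^*$.

\item \emph{The standard fluid models have no such guarantee}
(Theorem~\ref{t:standard}). Without the restriction on speeds, the worst-case ratio for
$m$ servers is $\Theta(m)$. The ratio is still unbounded if the fluid model includes the
mean arrival rate, however long the forecast horizon.
\end{enumerate}

In (i) and (ii) no smoothness of the value function is needed, no limit is taken, and the
only condition on the arrival distribution is $\eta^*<\infty$. For a single queue, $H$
coincides with the standard draining value function, so the difference between (i) and
(iii) appears only in networks.

\subsection{Dynamic speed scaling in networks}

A speed-scaled server reduces delay by spending power. In a network the controller also
chooses routes and the order of service, and work admitted now will load other servers
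at later times.

This last feature causes the difficulty. In one time slot a fluid value function
decreases by the cost paid \emph{now}. An arrival increases it by an amount that depends
on the loads planned for \emph{all later times}. A plan may promise heavy use of many
servers and then be postponed in every slot. The promised loads never occur, but they
keep diverting new work to expensive routes. When speeds are nonincreasing, every
promised load is charged from the present onward, and the decrease controls the increase.
A random stretching of time shows that the restriction costs only a constant factor.

\subsection{Related work}

Fluid value functions have long been used to initialize value iteration and to construct
bases for network models \cite{CM,CTCN,Veatch}. Their justification is mostly asymptotic
in the size of the state. Braverman, Gurvich and Huang \cite{BGH} develop Taylor
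expansions of the kind used in \cite{Source} into bounds on the optimality gap. These
bounds involve derivatives of the solution to a partial differential equation, and their
constants depend on the model.

Vaze and Nair \cite{VN1,VN2} introduced speed scaling in tandem and general networks.
Khanna \cite{Khanna} recently obtained a ratio independent of the network, equal to the
golden ratio for quadratic power. His model has indivisible jobs, Poisson arrivals with
known rates, and independent exponential work at each visit. The policy uses static
routing and speeds, and the analysis uses a product form. Our model differs: work is
divisible, and the arrival vector has an arbitrary joint distribution. Our
Lemma~\ref{t:batch} is a version of the two lower bounds used in these papers, namely the
cost of serving work in isolation and the power of the mean load.

Gupta, Krishnaswamy and Pruhs \cite{GKP} show that a greedy rule is
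$\varrho^\varrho$-competitive for online fractional assignment and routing with power
$z^\varrho$. On a time-expanded network their method applies to models like ours, even
with adversarial arrivals. For $\varrho=2$ its constant $4$ lies between our constants
$2$ and $7$. That rule fixes the entire schedule of each batch on arrival and stores
these commitments. It yields neither a value function nor a policy on the space of queue
lengths, which are the objects sought here.

Re-solving the draining problem is the idea behind the Optimal Available algorithm for
one processor \cite{YDS,BKP}. Chen, Im and Petety \cite{CIP} prove that re-solving is
competitive for polytope scheduling, with speed augmentation, when the residual optimum
is supermodular. Theorem~\ref{t:standard} determines how badly re-solving can fail in
speed-scaled networks. Theorem~\ref{t:main} repairs it with no supermodularity
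assumption.

Several of our tools are classical. Random stretching of a schedule appears in
\cite{SS}. We use Copson's inequality \cite{HLP}, in the form for convex functions
familiar from martingale theory \cite{Garsia}. Theorem~\ref{t:background} combines policy
improvement \cite{BT} with moment bounds for independent superposition, as in randomized
rounding for energy minimization \cite{BKLLS}.

\subsection{Paper organization}

Section~\ref{s:control} fixes the control framework and the standard fluid models.
Section~\ref{s:power} introduces the power management network and states the positive
results. Section~\ref{s:limits} treats the standard fluid models, and
Section~\ref{s:conclusion} concludes. Proofs of the main results are in the appendix.

\section{Optimal Control}\label{s:control}

Vector inequalities and suprema are taken coordinatewise, and $|\cdot|$ is the Euclidean
norm.

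\subsection{Markov Decision Processes}

There are $\ell$ buffers and $\ell_u$ activities. One unit of activity $j$ removes one
unit of work from a single buffer, and delivers $R_{bj}\ge0$ units to each buffer $b$ in
the next slot. Let $S$ be the $\ell\times\ell_u$ matrix whose $j$th column is the
indicator of the buffer served by $j$, and put $B=R-S$. The state evolves on $\R_+^\ell$
by
\begin{equation}\label{e:mdp}
X(t+1)=X(t)+BU(t)+A(t+1),\qquad U(t)\in\U(X(t)),
\end{equation}
where $\U(x)=\{u\ge0:Su\le x\}$. The arrival vectors $A(t)$ are independent copies of a
random vector $A\ge0$.

Given a cost $c(x,u)\ge0$, the average cost of a policy from the state $x$ is
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\E_x\,c(X(t),U(t)).
\]
Let $\eta^*$ be its infimum over policies and initial states. All results below remain
true if the policies in this infimum may see future arrivals.

For $h\colon\R_+^\ell\to\R_+$, the generator and the Bellman error are defined as in
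\cite{Source}:
\[
\D_uh(x)=\E\,h(x+Bu+A)-h(x),\qquad
\Eb^h(x)=\min_{u\in\U(x)}\bigl(c(x,u)+\D_uh(x)\bigr).
\]
A policy that attains the minimum at every state is \emph{$(c,h)$-myopic}. With this
convention the average cost optimality equation reads $\Eb^h\equiv\eta^*$. An upper bound
on the Bellman error controls performance through the following standard fact
\cite{CTCN}.

\begin{proposition}\label{t:drift}
Suppose that $h\ge0$ is finite, and that $c(x,\phi(x))+\D_{\phi(x)}h(x)\le\bar\eta$ for
all $x$. Then the policy $\phi$ has average cost at most $\bar\eta$ from every state.
\end{proposition}

Indeed, telescoping gives
$\E_xh(X(n))+\sum_{t<n}\E_xc(X(t),U(t))\le h(x)+n\bar\eta$.

\subsection{Approximation architectures}

We use the discrete-time fluid model. A \emph{plan for $x$} is a sequence
$(x(s),u(s))_{s\ge0}$ with
\[
x(0)=x,\qquad u(s)\in\U(x(s)),\qquad x(s+1)=x(s)+Bu(s).
\]
Sums and mixtures of plans are plans. The \emph{draining value function} is
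\begin{equation}\label{e:J}
J^*(x)=\min_{\text{plans for }x}\ \sum_{s\ge0}c(x(s),u(s)).
\end{equation}
The fluid policy $\phiF(x)$ is the first action of a minimizer. The function $J^*$ is the
network counterpart of the function $\frac13(2x)^{3/2}$ in \cite{Source}.

That paper also considers a fluid model driven by the mean arrival rate $\alpha=\E A$.
Accordingly, let $J_T(x)$ be the least total cost from $x$ when the deterministic vector
$\alpha$ arrives in each of the slots $1,\dots,T$ and nothing arrives afterwards. Thus
$J_0=J^*$. For large $T$, the difference $J_T-J_T(0)$ plays the role of the fluid
relative value function.

\section{Power management model}\label{s:power}

\subsection{The MDP model}

There are $m$ servers. One unit of activity $j$ puts a load $C_{ij}\ge0$ on server $i$.
The cost is
\[
c(x,u)=w\cdot x+\clP(Cu),\qquad \clP(z)=\sum_{i=1}^mP_i(z_i),
\]
where every holding cost $w_b$ is positive. The model allows multiple classes, routing
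decisions, re-entrant flows, replication of work, and activities that use several servers
at once. The single queue of \cite{Source} has $\ell=\ell_u=m=1$ and $R=0$. We assume the
following throughout.

\begin{description}
\item[A1] The optimal average cost $\eta^*$ is finite.
\item[A2] Each $P_i$ is convex, with $P_i(0)=0$ and $P_i(z)>0$ for $z>0$. There is
$\varrho\ge1$ such that $P_i(\lambda z)\le\lambda^\varrho P_i(z)$ for all $i$, $z\ge0$
and $\lambda\ge1$.
\item[A3] The network can be drained: $J^*(x)<\infty$ for all $x$.
\end{description}

By \emph{quadratic power} we mean $\clP(z)=|z|^2$. Coefficients that depend on the server
can be absorbed in $C$.

\subsection{The fluid model with nonincreasing speeds}

The \emph{loads} of a plan are $z(s)=Cu(s)$. The least nonincreasing speeds that can
carry them are $\hat z(s)=\sup_{r\ge s}z(r)$. Define
\begin{equation}\label{e:H}
H(x)=\min_{\text{plans for }x}\ \sum_{s\ge0}\bigl(w\cdot x(s)+\clP(\hat z(s))\bigr),
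\end{equation}
and let $\phiM(x)$ be the first action of a minimizer. This is a deterministic convex
program in which the arrivals do not appear. The restriction applies only within the
plan. The actual speeds under $\phiM$ rise and fall with the state.

For a single queue $H=J^*$, since sorting the speeds of a plan in decreasing order
preserves its energy and cannot raise its holding cost. In any network,
Lemma~\ref{t:stretch} gives $J^*\le H\le(\lceil\varrho\rceil+1)J^*$.

\begin{theorem}\label{t:main}
Let $(\theta_0,\kappa)=(\frac75,5)$ for quadratic power, and
$(\theta_0,\kappa)=(2,\frac32(6\varrho)^\varrho)$ in general. For every network, every
arrival distribution and every state $x$,
\begin{equation}\label{e:main}
\D_{\phiM(x)}H(x)\le-\frac1{\theta_0}\,c(x,\phiM(x))+\kappa\,\eta^*.
\end{equation}
Consequently:
\begin{enumerate}
\item $\Eb^{\theta H}(x)\le\theta\kappa\,\eta^*$ for all $x$ and all $\theta\ge\theta_0$.
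\item The policy $\phiM$ and every $(c,\theta_0H)$-myopic policy have average cost at
most $\theta_0\kappa\,\eta^*$ from every initial state. For quadratic power this bound
is $7\eta^*$.
\end{enumerate}
\end{theorem}

The same function and the same policy satisfy \eqref{e:main} for all arrival
distributions at once. This has consequences for changing traffic and for learning.

\begin{corollary}\label{t:cor}
\leavevmode
\begin{enumerate}
\item Let the arrival process be arbitrary. Suppose that, almost surely, the conditional
distribution of $A(t+1)$ given the past has optimal average cost at most $\eta_t$ when
used as an i.i.d.\ input. Then, under $\phiM$,
\[
\sum_{t<n}\E_xc(X(t),U(t))\le\theta_0H(x)+\theta_0\kappa\sum_{t<n}\eta_t .
\]
\item Suppose that $U(t)$ is $(c,\theta_tH)$-myopic, where
$\theta_t\in[\theta_0,\bar\theta]$ is any function of the past, such as a projected
TD-learning estimate. Then the average cost is at most $\bar\theta\kappa\,\eta^*$.
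\item If value iteration is initialized with $V_0=\theta_0H$, then the myopic policy of
every iterate has average cost at most $\theta_0\kappa\,\eta^*$.
\end{enumerate}
\end{corollary}

\subsection{The fluid model with background load}

When the arrival distribution is known, it can be used to forecast the loads that future
arrivals will create. Given random vectors $0=Z_0\le Z_1\le\cdots$ in $\R_+^m$, put
\begin{equation}\label{e:K}
K(x)=\min_{\text{plans for }x}\ \sum_{s\ge0}
\bigl(w\cdot x(s)+\E\clP(Z_s+z(s))-\E\clP(Z_s)\bigr).
\end{equation}
The plans here are still deterministic. For quadratic power, \eqref{e:K} is the draining
problem \eqref{e:J} with a toll $2\E Z_s$ on the loads in slot $s$.

\begin{theorem}\label{t:background}
Suppose that $P_i(z)=z^\varrho$ for all $i$. For every network and arrival distribution
there is a background load such that $K$ is finite and
\[
\Eb^K(x)\le(\varrho^3+4)\,\eta^*\qquad\text{for all }x.
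\]
For $\varrho=2$ there is one for which $\Eb^K\le2\eta^*$. The $(c,K)$-myopic policy
satisfies the same bounds on its average cost.
\end{theorem}

\section{Limits of the standard fluid models}\label{s:limits}

\subsection{Worst-case performance}

\begin{theorem}\label{t:standard}
Suppose that power is quadratic.
\begin{enumerate}
\item In every network with $m$ servers, $\phiF$ has average cost at most $80m\,\eta^*$.
For $\theta\ge1$, every $(c,\theta J^*)$-myopic policy has average cost at most
$80\theta^2m\,\eta^*$.
\item For every $m\ge19$ there are a network with $m$ servers, a constant arrival vector
and an initial state such that $\phiF$ and all $(c,\theta J^*)$-myopic policies,
$\theta\ge1$, have average cost at least $10^{-5}m\,\eta^*$.
\item For every $n\ge18$ there are a network with $O(n^6)$ servers, bounded i.i.d.\
arrivals and an initial state such that, for every $T\ge0$, every $(c,J_T)$-myopic policy
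has average cost at least $10^{-5}n\,\eta^*$.
\end{enumerate}
\end{theorem}

\subsection{A network in which the plan is always postponed}\label{s:network}

We describe the network for part (ii). Fix $n=m-1\ge18$ and number the servers
$0,\dots,n$. Put $a=n/30$, $\tau_{-1}=n$, and $\tau_i=n(30n)^i$ for $0\le i\le n$. Define
the trapezoidal profiles
\[
f_i(s)=\bigl[\min(s/\tau_{i-1},\,1,\,2-s/\tau_i)\bigr]_+,
\qquad s\in\mathbb Z,\quad 0\le i\le n.
\]
A \emph{line} is a sequence of buffers, each with one activity that moves work to the
next buffer. The last activity removes the work from the network. The network has five
parts.

\begin{itemize}
\item The \emph{port} has holding cost $5n$, and one unit arrives there in each slot.
Its activity, \emph{admission}, has no load and delivers one unit to each of $n$ entry
buffers.
\item \emph{Entry buffer} $i$, for $1\le i\le n$, has holding cost $5$. It has two
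activities without load, leading to the shared line and to private line $i$.
\item The \emph{shared line} has $n$ buffers with holding cost $5$. Each step puts load
$1/n$ on server $0$.
\item \emph{Private line} $i$ has $3\tau_{i-1}$ buffers with holding cost
$1/(3\tau_{i-1})$. Its last step puts load $150$ on server $i$, and its other steps have
no load.
\item The \emph{dormant line} has buffers $0,\dots,2\tau_n$ and receives no arrivals. The
step out of buffer $s$ puts load $af_i(s)$ on each server $i$. Buffer $0$ has holding
cost $7a^2$. The others have a large holding cost $W$ that depends only on $n$.
\end{itemize}

From any state, one can flush the initial contents and send all arrivals through the
private lines. This gives
\begin{equation}\label{e:opt}
\eta^*\le5n+5n+n+150^2n=22511\,n .
\end{equation}

Now suppose that the shared line is full and one unit waits at the head of the dormant
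line. The fluid plan expects server $0$ to become less busy, so it releases this unit
soon, but not now. It therefore expects server $i$ to be busy just when private line $i$
would need it, and sends new work to the shared line. The same situation recurs in the
next slot. Servers $1,\dots,n$ stay idle forever while server $0$ consumes power $n^2$.

\section{Concluding remarks}\label{s:conclusion}

For speed-scaled networks, a function class of dimension one is enough for a constant
factor, and it can be chosen without knowledge of the traffic. The choice of fluid model
matters. The functions $H$ and $J^*$ agree within a constant factor at every state, but
their policies can differ in cost by a factor of order $m$.

The model has divisible work and randomness only in the arrivals. Assumption~A2 excludes
the exponential power function of \cite{Source}, as well as hard speed limits. The lower
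bounds use a particular initial state and a number of buffers that is at least
exponential in $n$. It is open whether a comparable theorem holds for exponential power,
and what the best constant in Theorem~\ref{t:main} is.

\appendix

\section*{List of symbols and definitions}

\begin{tabular}{ll}
$z(s)$, $\hat z(s)$ & Loads of a plan, and their least nonincreasing majorant.\\
$J^*$, $\phiF$ & Draining value function \eqref{e:J}, and its policy.\\
$J_T$ & Fluid value function with mean arrivals for $T$ slots.\\
$H$, $\phiM$ & Value function with nonincreasing speeds \eqref{e:H}, and its policy.\\
$K$ & Value function with background load \eqref{e:K}.\\
$\D_u$, $\Eb^h$ & Generator and Bellman error.\\
$L$, $Q$, $\bar v$ & Mean holding cost, energy and total load of one batch
(Lemma~\ref{t:batch}).
\end{tabular}

\section{Fluid plans and their properties}

Give the set of plans the product topology. The plans with $|x(0)|\le r$ form a compact
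set, and the costs in \eqref{e:J}, \eqref{e:H} and \eqref{e:K} are lower semicontinuous.
Hence the minima are attained, the value functions are lower semicontinuous, and
minimizers can be chosen measurably \cite[Prop.~7.33]{BS}. The same holds for $J_T$ and,
by Fatou's lemma, for myopic policies and value iteration. Under A2 the function $\clP$
is continuous, nondecreasing and superadditive.

The first lemma attributes the work in a trajectory to the batches in which it arrived.

\begin{lemma}\label{t:split}
Let $X,U$ satisfy \eqref{e:mdp} for any nonnegative arrivals, and put $A(0)=X(0)$. There
are plans $(x^t,u^t)$ for $A(t)$, $t\ge0$, depending measurably on the trajectory, such
that
\[
X(\sigma)=\sum_{t\le\sigma}x^t(\sigma-t),\qquad
U(\sigma)=\sum_{t\le\sigma}u^t(\sigma-t).
\]
\end{lemma}

\begin{proof}
If activity $j$ serves buffer $b$, set $u^t_j(s)=x^t_b(s)\,U_j(t+s)/X_b(t+s)$, with
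$0/0=0$. This action is feasible. Both identities follow by induction on $\sigma$.
\end{proof}

The next lemma is the only place in the upper bounds where the definition of $\eta^*$ is
used.

\begin{lemma}\label{t:batch}
There is a random plan $(x^\circ,u^\circ)$, with $x^\circ(0)$ distributed as $A$ and with
loads $v(s)=Cu^\circ(s)$, such that the quantities
\[
L=\E\sum_sw\cdot x^\circ(s),\qquad Q=\E\sum_s\clP(v(s)),\qquad \bar v=\E\sum_sv(s)
\]
satisfy $L+\max\{Q,\clP(\bar v)\}\le\eta^*$.
\end{lemma}

\begin{proof}
For each $k\ge1$, choose a policy, an initial state and an integer $n=n_k\ge k^2$ for
which
\[
\eta'_k=\frac1n\sum_{\sigma=1}^{n+k}\E\,w\cdot X(\sigma),\qquad
\eta''_k=\frac1n\sum_{\sigma=1}^{n+k}\E\,\clP(CU(\sigma))
\]
have sum at most $\eta^*+1/k$. Apply Lemma~\ref{t:split}, and choose $t$ uniformly from
$\{1,\dots,n\}$, independently of the trajectory. Then $(x^t,u^t)$ is a random plan whose
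initial state is distributed as $A$. Write $\E_k$ for expectation under its law. For
$r\le k$,
\[
\E_k\sum_{s\le r}w\cdot x(s)\le\eta'_k,\qquad
\E_k\sum_{s\le r}\clP(z(s))\le\eta''_k,\qquad
\clP\Bigl(\frac n{n+k}\,\E_k\sum_{s\le r}z(s)\Bigr)\le\eta''_k .
\]
The second bound uses superadditivity. The third uses monotonicity and Jensen's
inequality.

These laws are tight, because the law of the initial state is fixed. Pass to a
subsequence along which they converge weakly and $(\eta'_k,\eta''_k)\to(\eta',\eta'')$.
Then $\eta'+\eta''\le\eta^*$. The expectation of a nonnegative continuous function is
lower semicontinuous under weak convergence, and $n_k/(n_k+k)\to1$. So the limit law
satisfies the three bounds for every $r$, with right-hand sides $\eta',\eta'',\eta''$ and
without the factor $n/(n+k)$. Let $r\to\infty$.
\end{proof}

Any plan can be slowed down so that its loads lie below a nonincreasing sequence with
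nearly the same total.

\begin{lemma}\label{t:stretch}
Let $(x,u)$ be a plan with finite holding cost and loads $v$, and let $d\ge1$ be an
integer. There is a plan for the same initial state, with holding cost at most
$(1+d/2)\sum_kw\cdot x(k)$ and with loads
\begin{equation}\label{e:tildev}
\tilde v(s)=\sum_{k\,:\ k\le s<k+d(k+1)}\frac{v(k)}{d(k+1)} .
\end{equation}
Moreover, there is a nonincreasing sequence $g\ge\tilde v$ such that, for every
$\lambda>0$,
\begin{equation}\label{e:g}
\sum_sg(s)=\Bigl(1+\frac1d\Bigr)\sum_kv(k),\qquad
\sum_s\clP(\lambda g(s))\le(d+1)\sum_k\clP\Bigl(\frac{\lambda\varrho}d\,v(k)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $[0,1)$. Put $t_k=k+\lfloor\xi d(k+1)\rfloor$ for $k\ge0$, and
$t_{-1}=-1$. These times are strictly increasing. Consider the plan that applies $u(k)$
in slot $t_k$ and idles in all other slots. It spends $t_k-t_{k-1}$ slots in the state
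$x(k)$. The time $t_k$ is uniform on $\{k,\dots,k+d(k+1)-1\}$, so
$\E(t_k-t_{k-1})\le1+d/2$. The average of this plan over $\xi$ has the stated holding
cost and loads.

Since $w>0$, finite holding cost implies $\sum_kv(k)<\infty$. Define
\[
G(j)=\sum_{k\ge j}\frac{v(k)}{k+1},\qquad
g(s)=\frac1d\,G\Bigl(\Bigl\lfloor\frac s{d+1}\Bigr\rfloor\Bigr).
\]
Every $k$ in \eqref{e:tildev} satisfies $s<(d+1)(k+1)$, so $\tilde v\le g$. The identity
in \eqref{e:g} follows from $\sum_jG(j)=\sum_kv(k)$.

For the inequality it suffices to prove, for one server with power function $P$, that
\begin{equation}\label{e:copson}
\sum_jP(G(j))\le\sum_kP(\varrho v(k)),
\end{equation}
and to apply this to $\lambda v/d$. By monotone convergence we may assume that $v$ has
finite support. Let $P'$ be the right derivative. Assumption~A2 gives
$zP'(z)\le\varrho P(z)$, so convexity gives $yP'(z)\le P(y)+(\varrho-1)P(z)$ for
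$y,z\ge0$. Summing by parts,
\begin{align*}
\varrho\sum_jP(G(j))
&=\varrho\sum_k(k+1)\bigl[P(G(k))-P(G(k+1))\bigr]\\
&\le\sum_k\varrho v(k)\,P'(G(k))
\le\sum_kP(\varrho v(k))+(\varrho-1)\sum_kP(G(k)).
\end{align*}
This is \eqref{e:copson}.
\end{proof}

Taking $d=\lceil\varrho\rceil$ and $\lambda=1$ shows that
$H\le(\lceil\varrho\rceil+1)J^*$. In particular $H$ is finite.

\section{Error bounds}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $x$ and a minimizer in \eqref{e:H} with first action $u=\phiM(x)$. Put
$\mu=\hat z(0)$. Then
\begin{equation}\label{e:cmu}
c(x,u)\le w\cdot x+\clP(\mu).
\end{equation}
Removing the first slot leaves a plan for $x+Bu$. Its cost in \eqref{e:H} is
$H(x)-w\cdot x-\clP(\mu)$, and its speeds are $\hat z(s+1)\le\mu$.

Take the random plan of Lemma~\ref{t:batch}, identify its initial state with $A$, and
slow it down by Lemma~\ref{t:stretch}. The sum of the two plans is a plan for $x+Bu+A$.
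Its loads lie below the nonincreasing sequence $\hat z(s+1)+g(s)$. Each $P_i$ is convex,
so
\[
\clP(\hat z(s+1)+g(s))-\clP(\hat z(s+1))\le\clP(\mu+g(s))-\clP(\mu).
\]
Therefore
\begin{equation}\label{e:key}
\D_uH(x)\le-w\cdot x-\clP(\mu)+\Bigl(1+\frac d2\Bigr)L
+\E\sum_s\bigl[\clP(\mu+g(s))-\clP(\mu)\bigr].
\end{equation}

\emph{Quadratic power.} Take $d=8$. By \eqref{e:g}, the last term in \eqref{e:key} is at
most
\[
\tfrac94\,\mu\cdot\bar v+\tfrac9{16}Q
\le\tfrac27|\mu|^2+\tfrac{567}{128}|\bar v|^2+\tfrac9{16}Q .
\]
Since $\frac{567}{128}+\frac9{16}=\frac{639}{128}<5$, we obtain
\[
\D_uH(x)\le-\tfrac57\bigl(w\cdot x+|\mu|^2\bigr)+5\bigl(L+\max\{Q,|\bar v|^2\}\bigr).
\]
Now \eqref{e:main} follows from \eqref{e:cmu} and Lemma~\ref{t:batch}.

\emph{General power.} Put $p_i=P_i(\mu_i)/\mu_i$, with $p_i=0$ if $\mu_i=0$. For $y\ge0$,
\begin{equation}\label{e:two}
P_i(\mu_i+y)-P_i(\mu_i)\le2\varrho\,p_iy+P_i((\varrho+1)y),\qquad
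p_iy\le P_i(\mu_i)+P_i(y).
\end{equation}
If $\varrho y<\mu_i$, the first inequality follows from A2 and
$(1+y/\mu_i)^\varrho-1\le2\varrho y/\mu_i$. Otherwise it follows from
$\mu_i+y\le(\varrho+1)y$. The second holds because $P_i(z)/z$ is nondecreasing.

Take $d=\lceil\varrho(\varrho+1)\rceil\ge2$. By \eqref{e:g} and \eqref{e:two}, the last
term in \eqref{e:key} is at most
\[
3\varrho\,p\cdot\bar v+(d+1)Q
\le\tfrac12\clP(\mu)+\tfrac12(6\varrho)^\varrho\clP(\bar v)+(d+1)Q .
\]
Since $d+1\le4\varrho^2\le(6\varrho)^\varrho$, inequality \eqref{e:main} again follows
from \eqref{e:cmu} and Lemma~\ref{t:batch}.

Multiplying \eqref{e:main} by $\theta\ge\theta_0$ gives (i). Part (ii) follows from
Proposition~\ref{t:drift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{t:cor}]
For (i), apply \eqref{e:main} at time $t$ to the conditional distribution of $A(t+1)$,
and sum over $t$.

For (ii), the chosen action satisfies
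$c/\bar\theta+\D_{U(t)}H\le c/\theta_t+\D_{U(t)}H\le\kappa\eta^*$. Sum over $t$.

For (iii) we use the argument of \cite{CM}. The iteration is
$V_{n+1}(x)=\min_u\{c(x,u)+\E V_n(x+Bu+A)\}$, so $\Eb^{V_n}=V_{n+1}-V_n$.
Theorem~\ref{t:main} gives $V_1\le V_0+\theta_0\kappa\eta^*$. By monotonicity of the
iteration, $V_{n+1}\le V_n+\theta_0\kappa\eta^*$ for all $n$. Apply
Proposition~\ref{t:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:background}]
Consider a random plan for $A$ with mean holding cost $L'$ and loads $v'$. Let
$Y_0,Y_1,\dots$ be independent of each other and of this plan, with $Y_r$ distributed as
$v'(r)$. Put $Z_s=\sum_{r<s}Y_r$, and suppose that $\sup_s\E\clP(Z_s)<\infty$. Then the
power term in \eqref{e:K} is at most a constant multiple of $|z(s)|+\clP(z(s))$, so $K$
is finite by A3.

Take a minimizer in \eqref{e:K}, remove its first slot, and add the random plan. Since
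$Z_s+v'(s)$ is distributed as $Z_{s+1}$,
\begin{align*}
\E K(x(1)+A)
&\le L'+\sum_{s\ge0}\bigl(w\cdot x(s+1)+\E\clP(Z_{s+1}+z(s+1))-\E\clP(Z_s)\bigr)\\
&=L'+K(x)-c(x,u(0))+\sup_s\E\clP(Z_s).
\end{align*}
Thus $\Eb^K\le L'+\sup_s\E\clP(Z_s)$.

For $\varrho=2$, use the plan of Lemma~\ref{t:batch}. Independence gives
$\E|Z_s|^2\le Q+|\bar v|^2$, so $\Eb^K\le L+Q+|\bar v|^2\le2\eta^*$.

For general $\varrho$, first slow that plan down with
$d=\lceil\varrho(1+\varrho^2)\rceil$. This preserves the mean total load $\bar v$. Fix
$s$ and a server, omit the index of the server, and write $Z=Z_s$. Distinguishing whether
or not $\varrho^2Y_r\le Z-Y_r$, we find for $r<s$ that
\[
Z^{\varrho-1}\le e^{1/\varrho}(Z-Y_r)^{\varrho-1}+\bigl((1+\varrho^2)Y_r\bigr)^{\varrho-1}.
\]
Multiply by $Y_r$, take expectations using independence, and sum over $r<s$:
\[
\E Z^\varrho\le e^{1/\varrho}\,\bar v\,\E Z^{\varrho-1}
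+(1+\varrho^2)^{\varrho-1}\sum_r\E Y_r^\varrho .
\]
Young's inequality bounds the first term on the right by
$e\bar v^\varrho/\varrho+(1-1/\varrho)\E Z^\varrho$. Since
$\varrho\le(1+\varrho^2)/2$, it follows that
\[
\E Z^\varrho\le e\bar v^\varrho+\tfrac12\sum_r\E\bigl((1+\varrho^2)Y_r\bigr)^\varrho .
\]
Sum over the servers and use \eqref{e:g} with $\lambda=1+\varrho^2$. This gives
\[
\Eb^K\le\Bigl(1+\frac d2\Bigr)L+\frac{d+1}2\,Q+e\,\clP(\bar v)
\le\Bigl(\frac{d+1}2+e\Bigr)\eta^*\le(\varrho^3+4)\,\eta^* .
\]
The bounds on the average cost follow from Proposition~\ref{t:drift}.
\end{proof}

\section{Bounds for the standard fluid models}

\begin{proof}[Proof of Theorem~\ref{t:standard} Part (i)]
Let $z^x$ be the loads of an optimal plan for $x$ in \eqref{e:J}. If another plan for $x$
has loads $z'$ and finite cost $J'$, then
\begin{equation}\label{e:strong}
\sum_s|z'(s)-z^x(s)|^2\le J'-J^*(x).
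\end{equation}
Indeed, the mixture with weight $\lambda$ on the second plan has cost
\[
(1-\lambda)J^*(x)+\lambda J'-\lambda(1-\lambda)\sum_s|z'(s)-z^x(s)|^2\ \ge\ J^*(x),
\]
and we may let $\lambda\downarrow0$.

Put $\zeta_r(x)=r^{-1}\sum_{s<r}z^x(s)$. Remove the first slot of the optimal plan, and
add the plan of Lemma~\ref{t:batch} slowed down with $d=1$. By \eqref{e:tildev} and
\eqref{e:g},
\begin{align*}
c(x,\phiF(x))+\D_{\phiF(x)}J^*(x)
&\le\tfrac32L+8Q+2\sum_sz^x(s+1)\cdot\E\tilde v(s)\\
&\le8\eta^*+4\sum_k|\E v(k)|\,|\zeta_{2k+2}(x)|\ =:\ \Delta(x).
\end{align*}
The loads are nonnegative, so
\begin{equation}\label{e:sqrtm}
\sum_k|\E v(k)|\le\sum_i\bar v_i\le\sqrt m\,|\bar v|\le\sqrt{m\eta^*}.
\end{equation}

Each policy in the statement satisfies $c+\theta\D J^*\le\theta\Delta$, with $\theta=1$
for $\phiF$. Run the policy until time $n$. Then stop the arrivals and follow an optimal
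plan for $X(n)$. Let $c_t$ be the cost in slot $t$ along this trajectory, and put
$\Lambda=\sum_{t\ge0}c_t=\sum_{t<n}c_t+J^*(X(n))$. Then
\begin{equation}\label{e:Lambda}
\E\Lambda\le\theta J^*(X(0))+\theta\,\E\sum_{t<n}\Delta(X(t)).
\end{equation}
These expectations are finite by induction on $n$, because
$\Delta\le8\eta^*+4\sqrt{m\eta^*J^*}$.

Fix $t\ge0$ and $r\ge1$. Follow the trajectory from time $t$ to time $t+r$, and continue
with an optimal plan for $X(t+r)$ and no arrivals. Lemma~\ref{t:split} extracts from this
a plan for $X(t)$. Its cost is at most $\sum_{s<r}c_{t+s}+J^*(X(t+r))$, and its loads
satisfy $|z'(s)|^2\le c_{t+s}$ for $s<r$. By \eqref{e:strong},
\[
r\,|\zeta_r(X(t))|^2\le\sum_{s<r}|z^{X(t)}(s)|^2
\le4\sum_{s<r}c_{t+s}+2\bigl[J^*(X(t+r))-J^*(X(t))\bigr].
\]
Sum over $t\ge0$. Since $J^*(X(t))\to0$, the bracketed terms have a nonpositive sum.
Hence $\sum_t|\zeta_r(X(t))|^2\le4\Lambda$, and so
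$\sum_{t<n}|\zeta_r(X(t))|\le2\sqrt{n\Lambda}$ for every $r$. With \eqref{e:sqrtm} and
\eqref{e:Lambda} this gives
\[
\E\Lambda\le\theta J^*(X(0))+8\theta n\eta^*+8\theta\sqrt{mn\eta^*\,\E\Lambda}.
\]
The last term is at most $\frac12\E\Lambda+32\theta^2mn\eta^*$. Therefore
$\E\Lambda\le2\theta J^*(X(0))+80\theta^2mn\eta^*$. Divide by $n$.
\end{proof}

We turn to the network of Section~\ref{s:network}. A state is a \emph{trap state} if,
for some $y_{-1},y_0,\dots,y_n\in[\frac12,\frac32]$:
\begin{itemize}
\item the port holds $y_{-1}$, each entry buffer holds $y_0$, and buffer $j$ of the
shared line holds $ny_j$;
\item buffer $0$ of the dormant line holds one unit, and all other buffers are empty.
\end{itemize}
The \emph{trap action} admits everything at the port, moves the contents of the entry
buffers into the shared line, advances the whole shared line, and leaves the dormant unit
in place. It consumes power at least $n^2/4$. Let $\mathbf e$ denote one unit at the
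port.

\begin{lemma}\label{t:trap}
Let $x$ be a trap state, $\theta\ge1$ and $y_{-2}\in[0,\frac32]$. The trap action is the
unique minimizer of $c(x,u)+\theta J^*(x+Bu+y_{-2}\mathbf e)$ over $u\in\U(x)$.
\end{lemma}

\begin{proof}
Equivalently, we minimize $\theta^{-1}c(x,u(0))+\sum_{s\ge1}c(x(s),u(s))$ over
trajectories whose only arrival is $y_{-2}\mathbf e$ in slot $1$.

\emph{A candidate.} Send all work other than the dormant unit through the shared line,
without waiting. Release a fraction $\pi(r)$ of the dormant unit in slot $r$, and let it
proceed without further waiting. Choose the probability distribution $\pi$ on
$\{1,\dots,2n\}$ to minimize the resulting cost. With $y_j=0$ for $j\le-3$, the loads are
\[
z_i(s)=\mathbf 1_{\{i=0\}}\,b(s)+a\sum_r\pi(r)f_i(s-r),\qquad
b(s)=\sum_{j=1-s}^{n-s}y_j .
\]
We have $b(s)\le3n/2$ and $b(s)-b(s+1)=y_{n-s}-y_{-s}$, and $b(s)=0$ for $s\ge n+3$.

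Linearize the objective at the candidate. The prices of load are $p(s)=2z(s)$ for
$s\ge1$, and $p(0)=2z(0)/\theta$. In the linearized problem each unit of work pays its
own holding costs and prices. We regard a unit at the port as $n$ units, one for each
entry buffer, each paying $5$ per slot. By convexity it suffices to show two things: each
unit in the candidate follows a cheapest itinerary, and every itinerary with a different
action in slot $0$ is strictly more expensive.

\emph{Waiting on the shared route.} For all $s\ge0$,
\[
p_0(s)\le3n+2a\le4n,\qquad p_0(s)-p_0(s+1)\le3+2a/n\le4 .
\]
Suppose that a unit uses the shared line and waits for $k\ge1$ slots in total. Each of
its steps on server $0$ is delayed by at most $k$, and their total load is at most $1$.
So it saves at most $4k$ in prices and pays $5k$ more in holding cost. Without waiting,
it pays at most $5n+4n=9n$ after leaving its entry buffer.

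\emph{The private lines.} A unit that takes private line $i$ uses server $i$ in some slot
$s\ge3\tau_{i-1}$. If $s\le\tau_i$, then $s-r\in[\tau_{i-1},\tau_i]$ for all
$1\le r\le2n$. Hence $z_i(s)=a$, and the unit pays $300a=10n$. If $s>\tau_i$, its holding
cost after slot $2$ is at least $(\tau_i-2)/(3\tau_{i-1})>9n$. In both cases it pays
strictly more than on the shared route.

\emph{The dormant unit.} Release in slot $r\ge0$, with no further waiting, costs a
constant plus $F(r)=7a^2r+\Phi(r)+\Psi(r)$, where
\begin{gather*}
\Phi(r)=2a\sum_{s\ge0}f_0(s)\,b(s+r),\qquad
\Psi(r)=2a^2\sum_{r'}\pi(r')\,\Gamma(r-r'),\\
\Gamma=\sum_{i=0}^n\Gamma_i,\qquad \Gamma_i(r)=\sum_{s\in\mathbb Z}f_i(s-r)f_i(s).
\end{gather*}
The weight $\theta$ does not appear, because $f_i(0)=0$.

We claim that $|\Gamma(r+1)-\Gamma(r)|\le3$ for all $r$. Since $\Gamma$ is even, take
$r\ge0$. With $\delta_i(s)=f_i(s+1)-f_i(s)$,
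\[
\Gamma_i(r+1)-\Gamma_i(r)=\sum_sf_i(s-r)\,\delta_i(s).
\]
We bound this sum in three ways.
\begin{itemize}
\item It vanishes if $r\ge2\tau_i$.
\item Its absolute value is at most $1$, because $0\le f_i\le1$ and the positive and
negative parts of $\delta_i$ each sum to $1$.
\item Its absolute value is at most $(2r+1)/\tau_{i-1}$. To see this, subtract
$\sum_s\frac12(f_i(s)+f_i(s+1))\delta_i(s)=0$, and use that $f_i$ is
$1/\tau_{i-1}$-Lipschitz.
\end{itemize}
Let $j\ge0$ be the least index with $r<2\tau_j$; if there is none, all terms vanish. The
terms $i=j$ and $i=j+1$ contribute at most $2$. The later terms contribute at most
$\sum_{i\ge j+2}4\tau_j/\tau_{i-1}\le4/(30n-1)\le1$. This proves the claim, and so $\Psi$
is $6a^2$-Lipschitz.

For $r\ge2n$ we have $\Phi(r)=0$, so $F$ is strictly increasing on this range. Next,
$b(s)-b(s+1)$ is at least $-1$ for $s=1,2$, at least $\frac12$ for $3\le s\le n$, and
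nonnegative for $s>n$. Since $n\ge18$,
\[
\Phi(0)-\Phi(1)\ge a\Bigl(\frac{n+1}2-\frac9n\Bigr)\ge\frac{an}2=15a^2 .
\]
Therefore $F(0)-F(1)\ge(15-7-6)a^2>0$.

By first-order optimality, $\pi$ is supported on minimizers of $F$ over $\{1,\dots,2n\}$.
The last paragraph shows that these minimize $F$ over all $r\ge0$, and that $r=0$ is
strictly worse. Finally, an itinerary that waits inside the dormant line costs at least
the same constant plus $W$. The value $F(1)$ is bounded in terms of $n$ alone, and we fix
$W$ above this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:standard} Part (ii)]
Start from the trap state in which every $y_j$ equals $1$. Apply Lemma~\ref{t:trap} with
$\theta=1$ and $y_{-2}=0$ for $\phiF$, and with $y_{-2}=1$ for the myopic policies. Each
of these policies takes the trap action, and the next state is the same. The average cost
is at least $n^2$. Compare with \eqref{e:opt}.
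\end{proof}

For the last part we add exits that are cheap for the mean flow but expensive for an
actual batch. The fluid model then expects future arrivals to leave through these exits.

\begin{proof}[Proof of Theorem~\ref{t:standard} Part (iii)]
Put $M=11n^3$ and $N=8M^2$. Replace the port by $N$ copies, each with holding cost $5n$
and the admission activity. Give each port a second activity, \emph{bypass}, which
removes work from the network and puts load $\sqrt N$ on a new server used only by that
port. In each slot one unit arrives at a uniformly chosen port, so the mean arrival is
$1/N$ at each port. There are $n+1+N=O(n^6)$ servers, and \eqref{e:opt} still holds.

We show that the following property is preserved.
\begin{quote}
The buffers other than the ports are as in a trap state. The ports hold the newly arrived
unit and some residues. If the last arrival at a port before the current slot was $k+1$
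slots ago, its residue is at most $[M-k]_+/N$. If there was none, its residue is zero.
\end{quote}
Start from such a state with no residues. Under this property at most $M$ ports have a
residue, and the residues total at most $M^2/N=\frac18$.

Let $x$ have the property. A $(c,J_T)$-myopic action is the first action of an optimal
solution to a two-stage problem. This problem has one of $N$ equally likely arrivals $A$
in slot $1$, and forecast arrivals $\alpha$ in slots $2,\dots,T+1$. Fix such a solution.

\emph{Step 1: in every slot, a port with content $q$ bypasses at least $\min(q,1/N)$.}
Otherwise, bypass a little more, and delete the corresponding share of all later work as
in Lemma~\ref{t:split}. The added power is less than $2$ per unit, and the holding cost
saved in the next slot is $5n$ per unit. This contradicts optimality.

In particular, the bypass in each slot covers the forecast arrival in that slot. Let
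$\beta_\iota(s)\ge0$ be the amount by which the bypass at port $\iota$ in slot $s$
exceeds the forecast arrival. For $s\ge1$ it depends on $A$.

\emph{Step 2: $\sum_s\beta_\iota(s)\le M/N$ for every port and every value of $A$.}
By Step~1, at most $3$ units are ever admitted. The load on server $0$ is therefore
always at most $\frac32(n+1)+3+a\le2n$. Hence the marginal cost of admitting a unit and
sending it through the shared line without waiting is at most
$n(5(n+1)+4n)\le10n^2$.

Suppose that $\beta_\iota(s)>0$. A small part of this work can instead be admitted in
slot $\min(s,1)$. This is feasible because, by Step~1, the amount left at the port after
each slot is nonincreasing from slot $1$ onward. The change saves at least
$2N\beta_\iota(s)+5n[s-1]_+$ per unit. Optimality gives $\beta_\iota(s)\le5n^2/N$ and
$s\le2n+1$. Thus $\sum_s\beta_\iota(s)\le10n^2(n+1)/N\le M/N$.

\emph{Step 3: reduction to one port.} Let $\rho_\iota$ be the smaller of $M/N$ and the
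amount left at port $\iota$ after slot $0$. Put
\[
y_{-1}=\sum_\iota\bigl(x_\iota-\beta_\iota(0)-\rho_\iota\bigr),\qquad
y_{-2}=\sum_\iota\Bigl(\rho_\iota+A_\iota-\sum_{s\ge1}\beta_\iota(s)\Bigr).
\]
Every summand is nonnegative, by feasibility and Step~2. Moreover,
\[
1-2M/N\le y_{-1}\le\tfrac98,\qquad 0\le y_{-2}\le1+(M+1)M/N\le\tfrac32 .
\]

Freeze all bypass decisions. Consider the two-stage problem in the original one-port
network, with $y_{-1}$ at the port and the random arrival $y_{-2}$ in slot $1$. Any
solution of that problem can be implemented here: distribute the admission in slot $0$
within the summands of $y_{-1}$, and distribute later admissions within what remains of
both sums. The cost changes by a constant, since the ports have equal holding costs. Our
optimal solution is itself of this form, so it is optimal for the one-port problem.

Apply Lemma~\ref{t:trap} with $\theta=1$ to each value of $y_{-2}$, and average. The
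first action must be the trap action, and it admits exactly $y_{-1}\in[\frac12,\frac32]$.
No port admits more than its summand of $y_{-1}$ in slot $0$, so each port is left with
exactly $\rho_\iota\le M/N$. By Step~1, the residue at every port without the new unit
falls by at least $1/N$ or vanishes. The property is therefore preserved.

The power is thus at least $n^2/4$ in every slot. By \eqref{e:opt}, the average cost is
at least $n\eta^*/90044\ge10^{-5}n\,\eta^*$.
\end{proof}

\end{document}
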